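# A Basic Theorem of Complementarity over Noncompact Parameter Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao's basic theorem of complementarity gives a connected set of solutions for generalized variational-like inequalities whose constraint sets grow with one real parameter. We treat finite-dimensional problems with continuously varying compact constraint sets, acyclic operator values and acyclic minimizer sets. We prove that one connected set of solutions projects onto the whole Hausdorff parameter space, provided this space contains a dense continuum component or a dense continuous image of a connected, locally connected space. For locally compact separable metric spaces the first condition is also necessary: without it, the conclusion fails for a continuous variational inequality on a fixed disc. This answers in the negative the question of Solan and Solan whether Browder's theorem extends to all connected parameter spaces.

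## 0. Notation

The inner product and norm of $\mathbf R^n$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\mathbf R_+=[0,\infty)$. For $Z\subset P\times\mathbf R^N$, $p\in P$ and $Q\subset P$, put $Z_p=\{w:(p,w)\in Z\}$ and $Z|Q=Z\cap(Q\times\mathbf R^N)$. We abbreviate "upper semicontinuous" to *usc* and "closed and open" to *clopen*. A point-to-set mapping is *continuous* if it is usc and lower semicontinuous. Parameter spaces are nonempty.

A *continuum* is a nonempty compact connected Hausdorff space. The *continuum component* of a point of a Hausdorff space is the union of the continua containing that point. Cohomology is Čech cohomology with rational coefficients. A nonempty compact set is *acyclic* if it has the cohomology of a point. Contractible compact sets are acyclic.

## 1. Introduction

For $B\subset\mathbf R^n$ and $f:B\to\mathbf R^n$, the *variational inequality problem* $VIP(f,B)$ asks for $x\in B$ with $\langle f(x),u-x\rangle\ge0$ for all $u\in B$. In the *generalized variational-like inequality problem* of Parida and Sen [13], one is given a point-to-set mapping $F$ and functions $\theta,\tau$, and one seeks $x\in B$ and $y\in F(x)$ with

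$$\langle\theta(x,y),\tau(u,x)\rangle\ge0,\quad\forall u\in B.$$

When $B$ is a closed convex cone $K$ and $\tau(u,x)=u-x$, this is the *generalized complementarity problem* (GCP)

$$x\in K,\quad y\in F(x),\quad\theta(x,y)\in K^*,\quad\langle\theta(x,y),x\rangle=0,$$

where $K^*=\{z:\langle z,u\rangle\ge0,\ \forall u\in K\}$.

A basic theorem of complementarity says that, as $B$ runs through a family $D(t)$, $t\in\mathbf R_+$, a single connected set contains a solution for every $t$. Eaves [4] and Kojima [8] derived such theorems from Browder's continuation theorem [2]. Yao [16, Theorem 2.2] proved one for the variational-like problem, using Mas-Colell's extension [11] of Browder's theorem. He assumed that the sets $D(t)$ are convex and increasing, start from $\{0\}$ and have closed union. He also assumed that the values of $F$ and certain minimizer sets are contractible.

For single-valued maps, more general parameters have been considered. Massabò and Pejsachowicz [12] studied continuation in several real parameters. Solan and Solan [14, 15] proved that, when the parameter space is any continuum, a connected set of fixed points projects onto it. They left the noncompact case as an open problem [15, Section 1]. Amster [1] raised the same question for arcwise connected parameter spaces, and settled it when some member of the family has a unique fixed point.

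Our purpose is to find out over which parameter spaces the basic theorem holds. In Section 2 we prove it under either of the two conditions stated in the abstract. All data may depend on the parameter, the constraint sets need not be convex or nested, and acyclicity replaces contractibility. This includes a positive answer to Amster's question in finite dimensions. Section 3 applies the theorem to the GCP. In Section 4 we show that, for a locally compact separable metric parameter space, the theorem holds if and only if some continuum component is dense.

## 2. The Main Result

Let $P$ be a topological space. A set $Z\subset P\times\mathbf R^N$ is a *compact family* over $P$ if $p\mapsto Z_p$ is usc with compact, possibly empty, values. Such a set is closed, and its closed subsets are again compact families. For a bounded open $V\subset\mathbf R^N$, the set

$$P(Z,V)=\{p:Z_p\cap\partial V=\emptyset\}$$

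is open. A *weight* on $Z$ assigns to each $p$ a finitely additive rational-valued function $\mu_p$ on the clopen subsets of $Z_p$, such that

- $\mu_p(Z_p)=1$ for every $p$;
- $p\mapsto\mu_p(Z_p\cap V)$ is locally constant on $P(Z,V)$, for every bounded open $V$.

A family with a weight projects onto $P$. Compact families and weights pull back along continuous maps into $P$, and in particular restrict to subspaces.

The fixed point index is used as an additive function of clopen sets in [14], and a weight may be viewed as the zero-dimensional part of a fixed point transfer in the sense of Dold [3]. Obtaining connectedness from a minimal essential set is an idea of Kinoshita [7]. The difficulty over a noncompact space is to find a notion of essential set that survives decreasing intersections.

**Lemma 2.1.** *Let $G:P\times\mathbf R^N\to\mathbf R^N$ be usc with compact acyclic values. Suppose that each point of $P$ has a neighborhood $W$ for which*

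$$\{w: w\in sG(p,w)\text{ for some }p\in W,\ s\in[0,1]\}$$

*is bounded. Then $\Sigma=\{(p,w):w\in G(p,w)\}$ is a compact family with a weight.*

**Proof.** The set $\Sigma$ is closed and its fibers are locally uniformly bounded, so it is a compact family.

We recall the classical degree for acyclic maps; see [5] for this theory and for the Vietoris–Begle theorem. Let $V$ be bounded and open, and let $p\in P(\Sigma,V)$. Write $\Gamma_p$ and $\Gamma'_p$ for the graphs of $G(p,\cdot)$ over $\bar V$ and $\partial V$. By the Vietoris–Begle theorem, a continuous surjection of compact metric spaces with acyclic fibers induces isomorphisms in cohomology. Hence so does the projection $(\Gamma_p,\Gamma_p')\to(\bar V,\partial V)$. The map $(w,z)\mapsto w-z$ induces the first arrow in

$$H^N(\mathbf R^N,\mathbf R^N\setminus0)\to H^N(\Gamma_p,\Gamma'_p)\cong H^N(\bar V,\partial V)=H^N_c(V)\to H_c^N(\mathbf R^N)=\mathbf Q .$$

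Let $d_p(V)$ be the image of the orientation class.

Suppose that disjoint open sets $V_1,V_2\subset V$ cover $\Sigma_p\cap V$. Then the class in $H^N_c(V)$ comes from $H^N(\bar V,\bar V\setminus(V_1\cup V_2))=H_c^N(V_1)\oplus H_c^N(V_2)$, and so $d_p(V)=d_p(V_1)+d_p(V_2)$. It follows that $\mu_p(\Sigma_p\cap V)=d_p(V)$ is well defined and additive. For a large ball $V$, the homotopy $w-sz$ gives $d_p(V)=1$.

Suppose that $d_p(V)$ is not constant near some $p_0\in P(\Sigma,V)$. Since $\bar V$ is compact, $p\mapsto\Gamma_p$ is usc. We can therefore choose $p_k\in P(\Sigma,V)$ such that $d_{p_k}(V)\ne d_{p_0}(V)$ and $\Gamma_{p_k}$ lies in the $1/k$-neighborhood of $\Gamma_{p_0}$. Put $I=\{0\}\cup\{1/k:k\ge1\}$. The set

$$(\{0\}\times\Gamma_{p_0})\cup\bigcup_{k\ge1}(\{1/k\}\times\Gamma_{p_k})$$

is compact and projects onto $I\times\bar V$ with acyclic fibers. The same construction gives a class in $H^N(I\times\bar V,I\times\partial V)$ whose restrictions to the slices define the numbers $d_{p_k}(V)$ and $d_{p_0}(V)$.

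Now $I$ is the inverse limit of the finite spaces obtained by collapsing its tails. By continuity of Čech cohomology, the class is pulled back from one of these stages. Its restrictions to all slices near $0$ therefore agree, a contradiction. $\square$

**Lemma 2.2.** *Let $P$ be connected and let $Z$ be a compact family with a weight. If $Z$ is the disjoint union of closed sets $A$ and $B$, then $A$ or $B$ has a weight.*

**Proof.** Let $p_0\in P(A,V)$. Choose an open set $V'\subset V$ that contains the compact set $A_{p_0}\cap V$ and whose closure misses $B_{p_0}$. For $p$ near $p_0$ we have

$$A_p\subset V'\cup(\mathbf R^N\setminus\bar V),\qquad B_p\cap\overline{V'}=\emptyset .$$

Thus $p\in P(Z,V')$ and $A_p\cap V=Z_p\cap V'$. So $\mu_p(A_p\cap V)$ is locally constant on $P(A,V)$.

Taking large balls for $V$ shows that $\mu_p(A_p)$ is locally constant, hence equal to a constant $c_A$. Likewise $\mu_p(B_p)=c_B$. Since $c_A+c_B=1$, one of them is nonzero. Restrict $\mu$ to the corresponding set and divide by that constant. $\square$

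**Lemma 2.3.** *Let $P$ be locally connected, and let $(Z^\alpha)$ be a nonempty chain of compact families, each with a weight $\mu^\alpha$. Then $Z=\bigcap_\alpha Z^\alpha$ has a weight.*

**Proof.** Direct the indices by reverse inclusion. Choose a linear functional $\ell$ on the rational-valued functions of $\alpha$ that vanishes on eventually zero functions and has $\ell(1)=1$. It can then be applied to functions that are only defined eventually. By compactness, an open set containing $Z_p$ eventually contains $Z_p^\alpha$.

Given a clopen set $A\subset Z_p$, choose a bounded open $V$ with $Z_p\cap V=A$ and $Z_p\cap\partial V=\emptyset$. Set

$$\mu_p(A)=\ell\big(\alpha\mapsto\mu_p^\alpha(Z^\alpha_p\cap V)\big).$$

If $V'$ is another choice, then $Z_p$ lies in the open set $(V\cap V')\cup(\mathbf R^N\setminus\overline{V\cup V'})$. Hence $Z^\alpha_p\cap V=Z_p^\alpha\cap V'$ eventually, and $\mu_p$ is well defined. We have $\mu_p(Z_p)=1$, and additivity follows by choosing open sets with disjoint closures.

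Fix $V$. The open sets $P(Z^\alpha,V)$ increase to $P(Z,V)$. Call two points of $P(Z,V)$ equivalent if they eventually lie in the same component of $P(Z^\alpha,V)$. By local connectedness, the equivalence classes are open. For equivalent $p,q$ we eventually have $\mu^\alpha_p(Z^\alpha_p\cap V)=\mu^\alpha_q(Z^\alpha_q\cap V)$. Applying $\ell$ gives the required local constancy. $\square$

**Lemma 2.4.** *Suppose that $P$ is connected and locally connected, or that $P$ is Hausdorff and any two of its points lie in a continuum. Then every compact family $\Sigma$ with a weight contains a connected set that projects onto $P$.*

**Proof.** In the first case, Lemma 2.3 and Zorn's lemma give a minimal closed subset of $\Sigma$ having a weight. It is connected by Lemma 2.2.

In the second case, note that $\Sigma|Q$ is compact Hausdorff for each continuum $Q\subset P$. Call a closed set $Z\subset\Sigma$ *essential* if, for each such $Q$, every open neighborhood of $Z|Q$ in $\Sigma|Q$ contains a compact set having a weight over $Q$. The set $\Sigma$ is essential. Taking singletons for $Q$ shows that essential sets project onto $P$.

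The intersection of a chain of essential sets is essential. Indeed, over $Q$, any neighborhood of the intersection contains a member of the chain. So there is a minimal essential set $Z$.

Suppose that $Z$ is the disjoint union of nonempty closed sets $A_1,A_2$. Neither is essential. Let a continuum $Q_i$ and a neighborhood $O_i$ of $A_i|Q_i$ witness this, for $i=1,2$. There is a continuum $Q\supset Q_1\cup Q_2$. Choose disjoint open neighborhoods $O_i'$ of $A_i|Q$ in $\Sigma|Q$. After removing the closed set $(\Sigma|Q_i)\setminus O_i$ from $O'_i$, we have $O_i'|Q_i\subset O_i$.

Since $Z$ is essential, $O'_1\cup O_2'$ contains a compact set with a weight over $Q$. By Lemma 2.2, so does one of the sets $O_i'$. Restricting to $Q_i$ contradicts the choice of $O_i$. Hence $Z$ is connected. $\square$

Now let $P$ be Hausdorff, and let $K\subset\mathbf R^n$ and $C\subset\mathbf R^m$ be nonempty, closed and convex. An *admissible problem over $P$* consists of

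- a continuous point-to-set mapping $D:P\to K$ with nonempty compact values;
- a usc point-to-set mapping $F:P\times K\to C$ with compact acyclic values;
- continuous functions $\theta:P\times K\times C\to\mathbf R^n$ and $\tau:P\times K\times K\to\mathbf R^n$.

We require, for all $(p,x,y)\in P\times K\times C$, that

(i) $\langle\theta(p,x,y),\tau(p,x,x)\rangle\ge0$;

(ii) the set $\Pi(p,x,y)$ of minimizers of $u\mapsto\langle\theta(p,x,y),\tau(p,u,x)\rangle$ on $D(p)$ is acyclic.

Both conditions are automatic when $\tau(p,u,x)=u-x$ and $D$ has convex values. A triple $(p,x,y)$ is a *solution* if

$$x\in D(p),\quad y\in F(p,x),\quad\langle\theta(p,x,y),\tau(p,u,x)\rangle\ge0,\ \ \forall u\in D(p).$$

By Berge's maximum theorem, $\Pi$ is usc and the minimum value is continuous. In particular, the solution set is closed. Adapting Kojima's term [8], we call a closed connected set of solutions that projects onto $P$ a *Browder set*.

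**Theorem 2.5.** (The basic theorem of complementarity) *Let $P$ be a Hausdorff space that satisfies one of the following conditions:*

(a) *some continuum component of $P$ is dense;*

(b) *some continuous image of a connected, locally connected space is dense in $P$.*

*Then every admissible problem over $P$ has a Browder set, and it can be chosen maximal.*

**Proof.** We use the fixed point formulation of [16]. For $(x,y)\in\mathbf R^n\times\mathbf R^m$, let $x'$ and $y'$ be the nearest points in $K$ and $C$, and put

$$G(p,x,y)=\Pi(p,x',y')\times F(p,x').$$

This mapping is usc with compact values, and the values are acyclic by the Künneth formula.

Suppose that $(x,y)\in sG(p,x,y)$ with $s\in[0,1]$ and $p$ near a given $p_0$. Then $x\in sD(p)$ is bounded, so $x'$ lies in a fixed compact set $K_0\subset K$. Since $F$ is usc with compact values, it is bounded on $W\times K_0$ for some neighborhood $W$ of $p_0$. Thus $y$ is bounded too. By Lemma 2.1, the fixed point set $\Sigma$ of $G$ is a compact family with a weight.

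If $(p,x,y)\in\Sigma$, then $x'=x$, $y'=y$, $y\in F(p,x)$ and $x\in\Pi(p,x,y)$. By (i), the triple is a solution.

Under either hypothesis there are a space $L$ as in Lemma 2.4 and a continuous map $g:L\to P$ with dense image. In case (a), $g$ is the inclusion of the dense continuum component. Apply Lemma 2.4 to the pullback of $\Sigma$ along $g$, and map the resulting connected set back into $\Sigma$. The closure $Z$ of the image is a connected compact family contained in $\Sigma$. The set $\{p:Z_p=\emptyset\}$ is open and misses $g(L)$, so it is empty.

Thus $Z$ is a Browder set. The component of the solution set that contains $Z$ is a maximal one. $\square$

**Remarks.**

(1) Condition (a) covers all continua and all path-connected Hausdorff spaces. Condition (b) covers some spaces in which every continuum is a point, for example Bernstein subsets of the plane.

(2) If $P$ is compact, Zorn's lemma also gives a minimal Browder set. The same holds for $P=\mathbf R_+$. In that case the one-point compactification of a Browder set is a continuum. Take a minimal subcontinuum $Y$ that contains $\infty$ and meets the fiber over $0$. If $Y\setminus\{\infty\}$ split into two nonempty relatively open parts, a part meeting that fiber, with $\infty$ added, would be a smaller such continuum. So $Y\setminus\{\infty\}$ is connected and noncompact, and hence a Browder set. It is minimal by the choice of $Y$. We make no minimality claim for other $P$.

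The first corollary returns to the setting of [16, Theorem 2.2].

**Corollary 2.6.** *Consider an admissible problem over $\mathbf R_+$ in which only $D$ depends on the parameter. Let $S(t)$ be the set of $x$ such that $(t,x,y)$ is a solution for some $y$. Then some connected set $S\subset\bigcup_tS(t)$ meets every $S(t)$. If the sets $D(t)$ increase and have closed union, $S$ can be chosen closed and maximal.*

**Proof.** Project a Browder set into $K$. For the last assertion it suffices to show, as in [16], that $\bigcup_tS(t)$ is closed.

Let $(t_k,x_k,y_k)$ be solutions with $x_k\to x$. We may assume that $y_k\to y\in F(x)$ and $t_k\to t\in[0,\infty]$. If $t<\infty$, then $x\in S(t)$. Otherwise choose $t'$ with $x\in D(t')$. Eventually $D(t')\subset D(t_k)$, and passing to the limit gives $x\in S(t')$. $\square$

**Corollary 2.7.** *Let $P$ be as in Theorem 2.5, let $B\subset\mathbf R^n$ be nonempty, compact and convex, and let $F:P\times B\to B$ be usc with compact acyclic values. Then a component of $\{(p,x):x\in F(p,x)\}$ projects onto $P$.*

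**Proof.** Take $K=C=D(p)=B$, $\theta=x-y$ and $\tau=u-x$. Testing a solution with $u=y$ gives $x=y$. $\square$

## 3. Application of the Main Result to the GCP

A sign condition on spheres turns a Browder set into a connected set of solutions of complementarity problems.

**Theorem 3.1.** *Let $P$ be as in Theorem 2.5, let $K$ be a closed convex cone, and let $F$ and $\theta$ be as in an admissible problem. Suppose that there is a continuous $\rho:P\to(0,\infty)$ such that*

$$\langle\theta(p,x,y),x\rangle\ge0\quad\text{whenever }x\in K,\ \|x\|=\rho(p),\ y\in F(p,x).$$

*Then the set of triples with*

$$x\in K,\quad y\in F(p,x),\quad\theta(p,x,y)\in K^*,\quad\langle\theta(p,x,y),x\rangle=0$$

*contains a closed connected set that projects onto $P$.*

**Proof.** Apply Theorem 2.5 with $\tau=u-x$ and $D(p)=\{x\in K:\|x\|\le\rho(p)\}$. Let $(p,x,y)$ be a solution, and write $\theta$ for $\theta(p,x,y)$.

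Testing with $u=0$ gives $\langle\theta,x\rangle\le0$. The reverse inequality holds by hypothesis if $\|x\|=\rho(p)$, and by testing with $u=(1+\varepsilon)x$ otherwise. Hence $\langle\theta,x\rangle=0$ and $\langle\theta,u\rangle\ge0$ on $D(p)$. By scaling, $\theta\in K^*$. $\square$

## 4. The Necessary Condition on the Parameter Space

Connectedness of $P$ does not suffice in Theorem 2.5, even for scalar problems.

**Example 4.1.** Let

$$P=(\{0\}\times\mathbf R)\cup\{(\xi,\xi^{-1}\sin\xi^{-1}):0<|\xi|\le1\}.$$

This subset of the plane is closed. It is connected, since both branches accumulate on the axis. With $\xi_\pm=\max(\pm\xi,0)$, define for $(\xi,\eta)\in P$

$$f(\xi,\eta,w)=(w-1)(w^2-\xi_+w+\xi_-)+\xi_+\eta^2w .$$

We have $f<0$ at $w=-1$ and $f>0$ at $w=2$. So the solutions of the variational inequality on $[-1,2]$ are the zeros of $f$. They form the three sets

$$\{\xi\ge0,\ w=0\},\qquad\{\xi\le0,\ w=1\},\qquad J=\{\xi>0,\ (w-1)(w-\xi)+\xi\eta^2=0\}.$$

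On $J$ we have $\xi\le w\le1$ and $\xi\eta^2\le1/4$. Hence $J$ has no point with $1/\xi=(k+\frac12)\pi$, $k=0,1,\dots$. These values of $\xi$ cut $J$ into compact pieces, each clopen in the solution set. The other two sets are closed and disjoint, and neither projects onto $P$. So there is no Browder set.

We now construct a counterexample over every locally compact separable metric space $P$ that has no dense continuum component. Fix a continuous $r:P\to\mathbf R_+$ such that the sets $P_j=\{r\le j\}$, $j\ge1$, are compact. The first lemma labels each point by an open set that it avoids.

**Lemma 4.2.** *For such a space $P$ there are a well-ordered set $T$, nonempty finite sets $T_1\subset T_2\subset\cdots$ with union $T$, and nonempty open sets $U_\sigma\subset P$ $(\sigma\in T)$, with the following property. For every integer $t\ge1$ there are locally constant maps $b_j^t:P_j\to T_j$, $1\le j\le t$, such that for $p\in P_j$:*

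(1) $p\notin U_{b^t_j(p)}$;

(2) *if $j<t$, then $b_j^t(p)\ge b_{j+1}^t(p)$, with equality whenever $b^t_{j+1}(p)\in T_j$.*

**Proof.** Let $P_j(p)$ be the component of $p$ in $P_j$. Components and quasi-components of a compact Hausdorff space coincide [9]. Consequently, if $P_j(p)$ misses a closed set $A$, then so does some clopen neighborhood of $p$ in $P_j$. In particular,

$$[A]_j=\{p\in P_j:P_j(p)\cap A\ne\emptyset\}$$

is compact.

Let $V_1,V_2,\dots$ be a base of nonempty open sets. For a finite sequence $\sigma=(j_1,\dots,j_k)$ of positive integers, put

$$E_\sigma=\bigcap_{i=1}^k[\bar V_i]_{j_i},\qquad U_\sigma=V_{k+1},$$

with $E_\sigma=P$ for the empty sequence. Let $T=\{\sigma:E_\sigma\neq\emptyset\}$.

The tree $T$ has no infinite branch. Otherwise compactness would give a point in all the sets $E_\sigma$ along the branch. Its continuum component would meet every $\bar V_i$, and so would be dense.

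Give $T$ the Kleene–Brouwer order: $\gamma<\sigma$ if $\gamma$ properly extends $\sigma$, or has the smaller entry at the first place where they differ. On a tree without infinite branches this is a well-order [6, Section 2.G]. Let $T_j$ consist of the members of $T$ whose entries are all at most $j$. It is finite by König's lemma.

For $\sigma\in T_j$, let $O_{j,\sigma}$ be the set of $p\in P_j$ such that $P_j(p)$ misses $\bar U_\sigma$ and misses every $E_\gamma$ with $\gamma\in T_j$, $\gamma<\sigma$. This set is a union of clopen subsets of $P_j$.

For $p\in P_j$, let $\lambda_j(p)$ be the least $\sigma\in T_j$ such that $P_j(p)$ meets $E_\sigma$. We claim that

$$p\in O_{j,\lambda_j(p)}.\tag{3}$$

Put $\sigma=\lambda_j(p)$. If $P_j(p)$ met $\bar U_\sigma$, it would meet $E_\gamma$, where $\gamma$ is $\sigma$ followed by the entry $j$. Then $\gamma\in T_j$ and $\gamma<\sigma$, contradicting minimality. This proves (3).

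Fix $t$ and omit it from the notation. We construct $b_t,\dots,b_1$ in this order, keeping $p\in O_{j,b_j(p)}$ for $p\in P_j$. This condition implies (1). By (3) and compactness, $P_t$ has a finite clopen partition subordinate to the sets $O_{t,\sigma}$, which defines $b_t$.

Given $b_{j+1}$, consider each clopen set $W=\{p\in P_j:b_{j+1}(p)=\sigma\}$. Recall that $P_j(p)\subset P_{j+1}(p)$.

- If $\sigma\in T_j$, then $W\subset O_{j,\sigma}$. Put $b_j=\sigma$ on $W$.
- If $\sigma\notin T_j$, then for $p\in W$ the component $P_j(p)$ misses all $E_\gamma$ with $\gamma\in T_j$, $\gamma<\sigma$. So $\lambda_j(p)\ge\sigma$. By (3), the sets $O_{j,\gamma}$ with $\gamma\ge\sigma$ cover $W$. Define $b_j$ on $W$ by a finite clopen partition subordinate to this cover.

In both cases (2) holds. $\square$

The next lemma records sequences of labels in the plane. We identify $\mathbf R^2$ with the complex numbers.

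**Lemma 4.3.** *Let $X=\prod_{j\ge1}A_j$ be a product of nonempty finite discrete sets. There is a continuous $H:\mathbf R_+\times X\to\mathbf R^2$ with $|H|\le1$ such that*

(4) *$H(\rho,a)=H(\rho,a')$ if and only if $a_j=a_j'$ for all $j>\rho$;*

(5) *$|H(\rho,a)-H(\rho,a')|\le2^{-s}$ if $a_j=a'_j$ for all $j\le s$.*

**Proof.** Choose injections $e_j:A_j\to[0,2^{-j}]$ successively, so small that $\sum_{k>j}\max e_k$ is less than the distance between any two distinct values of $e_j$. Then $c_j(a)=\sum_{k\ge j}e_k(a_k)$ determines $(a_k)_{k\ge j}$. For $j-1\le\rho\le j$, put

$$H(\rho,a)=(j-\rho)\,\mathrm i^{\,j}c_j(a)+(\rho-j+1)\,\mathrm i^{\,j+1}c_{j+1}(a).$$

The formulas agree at integer $\rho$. The numbers $\mathrm i^j$ and $\mathrm i^{j+1}$ are linearly independent over $\mathbf R$. So for a given $\rho\in[j-1,j)$, the value $H(\rho,a)$ determines $c_j(a)$ and is determined by it. This gives (4). The two bounds follow from $0\le e_k\le2^{-k}$. $\square$

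**Theorem 4.4.** *Let $P$ be a locally compact separable metric space with no dense continuum component, and let $B=\{w\in\mathbf R^2:|w|\le4\}$. There is a continuous $f:P\times\mathbf R^2\to\mathbf R^2$ such that no connected subset of*

$$\{(p,w):w\text{ solves }VIP(f(p,\cdot),B)\}$$

*projects onto $P$.*

**Proof.** If $P$ is disconnected, any $f$ will do. So assume that $P$ is connected. It is then noncompact, since otherwise it would be a continuum.

*Step 1: a closed set $\Sigma$.* Take the objects of Lemma 4.2 and new symbols $*_1,*_2,\dots$. Apply Lemma 4.3 with $A_j=T_j\cup\{*_1,\dots,*_{j-1}\}$, and fix $\sigma_0\in T_1$. For $s\ge1$ and $t\in\{s,s+1\}$, define $a^{s,t}(p)\in X$ by

$$a^{s,t}_j(p)=\begin{cases}b_j^t(p)&\text{if }j\le s,\ p\in P_j,\\ \sigma_0&\text{if }j\le s,\ p\notin P_j,\\ *_s&\text{if }j>s.\end{cases}$$

Put

$$u_s(p)=H(r(p),a^{s,s}(p)),\qquad v_s(p)=H(r(p),a^{s,s+1}(p)).$$

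On the closed set $\{j-1\le r\le j\}$, only coordinates of index at least $j$ matter, and each of these is locally constant there. So $u_s$ and $v_s$ are continuous on $P$. By (4) and (5),

$$u_s=v_s\ \text{ where }r\ge s,\qquad|u_{s+1}-v_s|\le2^{-s}\ \text{ on }P.\tag{6}$$

Let $J_s$ be the union of the graphs of $u_s$ and $v_s$ over $P_s$. It is compact.

Let $\Omega$ be the set of $(p,a)\in P\times\prod_jT_j$ such that, for every $j>r(p)$,

$$p\notin U_{a_j},\qquad a_j\ge a_{j+1},\qquad a_j=a_{j+1}\ \text{ if }a_{j+1}\in T_j.\tag{7}$$

The set $\Omega$ is closed. Since $X$ is compact, the map $(p,a)\mapsto(p,H(r(p),a))$ is closed, so the image $\Lambda$ of $\Omega$ is closed. Put

$$\Sigma=\Lambda\cup\bigcup_{s\ge1}J_s .$$

By (4), a point of $\Sigma$ determines all sufficiently late coordinates of any sequence representing it. Hence $\Lambda,J_1,J_2,\dots$ are pairwise disjoint.

Suppose that $(p_k,w_k)\in J_{s_k}$ converge to $(p,w)$ and $s_k\to\infty$. Passing to a subsequence, we may assume that their defining sequences converge to some $a\in\prod_jT_j$. Then $w=H(r(p),a)$. For $j>r(p)$ we eventually have $p_k\in P_j$ and $j<s_k$, so (1) and (2) give (7) in the limit. Thus $(p,w)\in\Lambda$.

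It follows that $\Sigma$ and every $\Sigma\setminus J_s$ are closed. So each $J_s$ is clopen in $\Sigma$.

*Step 2: no connected subset of $\Sigma$ projects onto $P$.* Let $Z\subset\Sigma$ be nonempty and connected. If $Z$ meets $J_s$, it lies in $J_s$ and projects into $P_s\ne P$. So assume that $Z\subset\Lambda$.

For $z=(p,w)\in\Lambda$ and $j>r(p)$, let $\beta_j(z)$ be the coordinate $a_j$ determined by (4). The finitely many level sets of $\beta_j$ are relatively closed in $\Lambda\cap\{r<j\}$, being traces of images of closed subsets of $\Omega$. So $\beta_j$ is locally constant.

Let $\sigma$ be the least element of $T$ that occurs as some $\beta_j(z)$ with $z\in Z$. Let $Z'$ be the set of points of $Z$ at which it occurs. We claim that, whenever $\sigma\in T_j$,

$$Z'\cap\{r<j\}=\{z\in Z\cap\{r<j\}:\beta_j(z)=\sigma\}.\tag{8}$$

Let $z$ belong to the left side, with $\beta_k(z)=\sigma$. If $k\le j$, then $\beta_j(z)\le\sigma$ by (7), and equality follows from the choice of $\sigma$. If $k>j$, the last part of (7) gives successively $\beta_{k-1}(z)=\dots=\beta_j(z)=\sigma$. The reverse inclusion is immediate.

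By (8), $Z'$ is clopen in $Z$, so $Z'=Z$. By the first part of (7), the projection of $Z$ misses the nonempty set $U_\sigma$.

*Step 3: $\Sigma$ is a solution set.* Off $\Sigma$, define

$$q_s(p,w)=\frac{w-u_s(p)}{w-v_s(p)}\ \text{ if }r(p)\le s,\qquad q_s(p,w)=1\ \text{ if }r(p)\ge s.$$

By (6), $q_s$ is well defined, continuous and nowhere zero. Put $R_k=(w-u_{k+1})\prod_{s\le k}q_s$.

Since $\Sigma$ is closed, each point outside it has a neighborhood on which, for some integer $l$ and some $\delta>0$, we have $r<l$ and $|w-u_s|,|w-v_s|\ge\delta$ for all $s\ge l$. There, for $k\ge l$,

$$R_k=(w-u_l)\prod_{s<l}q_s\ \prod_{s=l}^k\frac{w-u_{s+1}}{w-v_s}.\tag{9}$$

The factors of the last product are nonzero, and by (6) they differ from $1$ by at most $2^{-s}/\delta$. So $R_k$ converges locally uniformly off $\Sigma$ to a continuous, nowhere zero function $R$. Define

$$f=\operatorname{dist}(\cdot,\Sigma)\,\frac R{|R|}\ \text{ off }\Sigma,\qquad f=0\ \text{ on }\Sigma .$$

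Then $f$ is continuous and its zero set is $\Sigma$.

For $|w|=4$, formula (9) holds with $l=1$ for every $p$. Hence

$$\frac Rw=\Big(1-\frac{u_1}w\Big)\prod_{s\ge1}\Big(1+\frac{v_s-u_{s+1}}{w-v_s}\Big).$$

We have $|\arg(1+\zeta)|\le\frac\pi2|\zeta|$ for $|\zeta|<1$. The absolute values of the arguments of these factors therefore sum to at most $\frac\pi2(\frac14+\frac13)<\frac\pi2$. So $\langle f(p,w),w\rangle>0$ on $\partial B$, and testing with $u=0$ excludes boundary solutions.

An interior point of $B$ solves the variational inequality exactly when $f$ vanishes there. Since $|w|\le1$ on $\Sigma$, the solution set is $\Sigma$, and Step 2 completes the proof. $\square$

**Corollary 4.5.** *For a locally compact separable metric space $P$, the following are equivalent.*

(i) *Some continuum component of $P$ is dense.*

(ii) *Every admissible problem over $P$ has a Browder set.*

(iii) *For every continuous $h:P\times B\to B$, where $B$ is a closed disc in $\mathbf R^2$, a component of $\{(p,w):h(p,w)=w\}$ projects onto $P$.*

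**Proof.** Theorem 2.5 gives (i) $\Rightarrow$ (ii), and the proof of Corollary 2.7 gives (ii) $\Rightarrow$ (iii). If (i) fails, take $f$ and $B$ from Theorem 4.4, and let $h(p,w)$ be the point of $B$ nearest to $w-f(p,w)$. The fixed points of $h(p,\cdot)$ are the solutions of $VIP(f(p,\cdot),B)$ [4, 10], so (iii) fails. $\square$

**Remark.** Corollary 4.5 applies to every nonempty closed subset of a Euclidean space. Local compactness cannot be dropped, by Remark (1) after Theorem 2.5. We have not determined the exact class of parameter spaces for scalar problems alone, although Example 4.1 shows that it omits some closed connected subsets of the plane.
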